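# Minimax estimation of conditional extreme quantiles with random covariates and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study extreme quantiles of a right-censored heavy-tailed lifetime, when lifetime and censoring time are independent given a random covariate. Tail conditions under which the extreme-value index is estimable at a polynomial rate are shown to guarantee no rate for the quantiles, whatever the estimator. We then find the exact order of the pointwise minimax risk, for polynomially small tail probabilities not exceeding $1/n$. The model is of Hall type: the tail indices, the scales and the positive covariate density are Hölder smooth, and the second-order remainders have a lower, positive smoothness. The rate contains a new term, due to censoring below the threshold. It is attained by an estimator tuned with the constants of the model. For sufficiently rough remainders, the rate is polynomially faster than any rate attainable with covariates on a regular grid.

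*Keywords:* Conditional extreme quantile, conditional Kaplan-Meier estimator, minimax rate, random design, U-statistic.

## 1. Introduction

Quantiles beyond the range of the data are needed in insurance, reliability and medicine. For a heavy-tailed variable $Y$, the method of Weissman (1978) extrapolates from two quantities: the extreme-value index and the probability of exceeding a high threshold. With complete data, both are estimated from the exceedances. Assumptions on the rest of the distribution are then unnecessary, and this remains so with covariates (Daouia *et al.*, 2011).

Suppose now that one observes $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$, $\delta=1_{\{Y\le C\}}$, and $Y$ and $C$ are independent given $X\in\mathbb R^p$. Write $\bar F,\bar G$ and $\bar H=\bar F\bar G$ for the conditional survival functions of $Y,C$ and $Z$. The target is the quantile $q(\alpha|x)$ defined by $\bar F(q(\alpha|x)|x)=\alpha$.

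Einmahl *et al.* (2008) treat this problem without covariates, and Ndao *et al.* (2014) with fixed covariates. For random covariates, Ndao *et al.* (2016) propose an index estimator, combine it with the conditional Kaplan-Meier estimator of Beran (1981), and leave open the asymptotic theory of the resulting quantile estimator. Index estimation is developed further by Stupfler (2016) and Goegebeur *et al.* (2019). For related models, see Escobar-Bach and Van Keilegom (2019), Bladt and Øhlenschlæger (2024) and Bladt and Henningsen (2026). To our knowledge, the best possible accuracy for the quantile has not been determined.

Censoring raises a specific difficulty. Exceedances estimate $\bar H$, and extracting the factor $\bar F$ requires the hazard $\lambda_1$ of $Y$ at every level below the threshold. Pooling observations over a covariate window $B$ replaces the average hazard by

$$\mathbb E(\lambda_1\mid X\in B)+\frac{\operatorname{cov}(\lambda_1,\bar H\mid X\in B)}{\mathbb E(\bar H\mid X\in B)}.$$

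Conditions on the tails do not control the accumulated covariance. We show that no estimator escapes this difficulty. In particular, the conditions of Ndao *et al.* (2016) imply no rate of convergence for the quantile (Theorem 3.1).

Our main result, Theorem 3.2, gives the exact cost. Assume that the Pareto parameters of $Y$ and $C$ and the positive density of $X$ have Hölder smoothness $s$. Assume that the second-order remainders are $O(y^{-\beta})$ and have smoothness $a\in(0,s)$ in $x$, and that their derivatives in $\log y$ decay at the same rate and have smoothness $b\in[0,a]$. Let $A$ bound the Pareto exponent of $Z$, and put $\nu=A/\beta$. For polynomially small $\alpha_n\le1/n$, the minimax relative error at a point is of order

$$r_n=\left(\frac{(\log n)^{\max(p/s,\,2+\nu)}}{n}\right)^{1/\kappa_1}+n^{-1/\kappa_2},\tag{1.1}$$

where

$$\kappa_1=2+\frac ps+\nu,\qquad \kappa_2=\frac12\left(1+\frac ps+\frac p{a+b}\right)+\frac{b(1+\nu)}{a+b}.$$

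The first term is a conditional analogue of the rate of Hall and Welsh (1984). The second is new. When it dominates and $b>0$, the least favourable perturbations lie at a level that tends to infinity, yet stays far below the threshold.

Several of our tools come from functional estimation. Bias correction by U-statistics and lower bounds by random signs are used by Robins *et al.* (2008, 2009), and independent copies of a nuisance estimator by Newey and Robins (2018). The closest result is that of Kennedy *et al.* (2024) on treatment effects. Their exponent $1+p/(2s)+p/(4a)$ is the formal value of $\kappa_2$ at $\nu=0$, $b=a$. Shen *et al.* (2020) show that a random design can beat a grid in variance estimation. Two further obstacles arise here. The sample thins out as the level rises, and in continuous time the bias is a Stieltjes integral that is not bounded by a product of uniform errors (see Ying, 2023). We use bandwidths that depend both on the level and on the distance between two observed times.

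Section 2 constructs an estimator of the cumulative hazard. Section 3 contains the main theorems. Section 4 makes comparisons with fixed covariates and moving windows, and Section 5 concludes. Proofs are in the appendix.

## 2. Construction of the estimator and asymptotic properties

### 2.1. The model

Let $X$ have density $g$ on $[0,1]^p$, fix $x_0\in(0,1)^p$, and suppose $Y,C>1$. For $t\ge0$, set

$$\Lambda_1(t|x)=-\log\bar F(e^t|x),\qquad \Lambda_2(t|x)=-\log\bar G(e^t|x).$$

These functions are assumed absolutely continuous in $t$, with derivatives $\lambda_1,\lambda_2$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ in $x$, and $\|\cdot\|_0$ the supremum norm. Fix $A,\beta>0$, $0<a<s$, $0\le b\le a$ and $M\ge1+A+4/A$. Our conditions are the following, for $i=1,2$.

**(C1)** $\Lambda_i(t|x)=t/\gamma_i(x)+c_i(x)+R_i(t|x)$, where $R_i(t|x)\to0$ as $t\to\infty$ and $|\partial_tR_i|\le Me^{-\beta t}$. Moreover, $0<\gamma_i\le M$ and $1/\gamma_1+1/\gamma_2\le A$.

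**(C2)** $\|1/\gamma_i\|_s$, $\|c_i\|_s$ and $\|g\|_s$ are at most $M$, and $g\ge1/M$.

**(C3)** $\|R_i(t|\cdot)\|_a\le M$ and $\|\partial_tR_i(t|\cdot)\|_b\le M$ for all $t\ge0$.

Thus $\bar F(y|x)=e^{-c_1(x)}y^{-1/\gamma_1(x)}(1+O(y^{-\beta}))$, and $\gamma_1$ is the conditional extreme-value index. For $b=0$, the hazards need not be continuous.

Let $\mathcal P$ be the class of models satisfying (C1)-(C3), and put

$$\nu=A/\beta,\qquad D=p/a,\qquad\theta=b/(a+b)\in[0,1/2].$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to large $n$ and are uniform over the class considered. Estimators may be randomized.

### 2.2. The proposed estimator

All bandwidths are rounded down to powers of $2$. Let $m=3\lceil s\rceil$. Let $\Pi_l^\circ$ be the orthogonal projection in $L^2(dx)$ onto the functions that are polynomials of degree at most $m$ on each dyadic cube of side $l$. Let $\Pi_l$ be the same projection with degree $8m$. Their kernels $K_l^\circ,K_l$ are $O(l^{-p})$ and vanish unless both arguments lie in the same cube. Both projections are therefore uniformly bounded for the supremum norm.

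Let $B$ be the dyadic cube of side $h$ containing $x_0$. Put $w=K_h^\circ(x_0,\cdot)$ and $\langle\psi\rangle_h=\int_Bw\psi$. Then $\int|w|\lesssim1$ and

$$|\langle\psi\rangle_h-\psi(x_0)|\lesssim\|\psi\|_s\,h^s.\tag{2.1}$$

We cut the time axis into layers $[k,k+1)$, $k=0,1,\dots$, and estimate

$$\Theta_k=\int_0^1\langle\lambda_1(k+t|\cdot)\rangle_h\,dt$$

to a prescribed accuracy $\rho\in(0,1)$.

*Subsamples.* Retain a Poisson number of observations, with mean $n/2$. If this number exceeds $n$, return $0$. Otherwise, assign these observations uniformly at random to ten subsamples. Up to an event of probability $O(e^{-cn})$, these are independent Poisson samples of mean size $n'=n/20$.

In each subsample, keep the observations with $X_i\in B$ and $S_i:=\log Z_i-k>0$. Let $Nh^p$ be the number kept in the tenth, and return $0$ if $N=0$. Expectations in this subsection are conditional on $N$. Define

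$$U(t,x)=\frac{n'}Ng(x)\bar H(e^{k+t}|x),\qquad \lambda(t,x)=\lambda_1(k+t|x),\qquad v=\lambda U,\qquad u=-\partial_tU.$$

Each of the other nine subsamples gives unbiased estimators of $\Pi_lU$ and $(\Pi_lv)\,dt$:

$$\widehat U_l(t,x)=\frac1N\sum_iK_l(x,X_i)1_{\{S_i>t\}},\qquad \widehat v_l(dt,x)=\frac1N\sum_i\delta_iK_l(x,X_i)1_{\{S_i\in dt\}}.$$

A superscript $\circ$ indicates that $K_l^\circ$ is used.

*Bandwidths.* We distinguish three kinds of layer.

| Layer | Definition | $z$ | $\ell$ | $\ell_\dagger$ |
|---|---|---|---|---|
| high | $e^{-\beta k}\le\rho^{1/2}$ | $\rho^{1/2}$ | $1$ | $1$ |
| middle | $\rho^{1/2}<e^{-\beta k}\le\rho^\theta$ | $e^{-\beta k}$ | $(\rho/z)^{1/a}$ | $\ell^{1/2}$ |
| low | $e^{-\beta k}>\rho^\theta$ | $\rho^\theta$ | $(\rho/z)^{1/a}$ | $\ell^{(1+\theta)/2}$ |

Put

$$\ell_*=\min(h,\ell^{1/2}),\qquad J=\lceil\log_2(z^2/\rho)\rceil,\qquad\ell_j=2^{5(J-j)/(4p)}\ell\quad(0\le j\le J).$$

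Any of $\ell_\dagger,\ell_0,\dots,\ell_J$ that exceeds $\ell_*$ is replaced by $\ell_*$.

*Preliminary estimator of $1/U$.* By Lemma 6.1, with high probability $M_0^{-1}\le U\le M_0$ on $[0,1]\times B$, for a known constant $M_0$. Let $\varphi$ be a compactly supported $C^2$ function with $\varphi(y)=1/y$ on $[M_0^{-1},M_0]$. Define

$$\widehat\omega=\Pi^\circ_{\ell_*}\varphi(\widehat U^\circ_{\ell_*}),\qquad\omega=\mathbb E\widehat\omega,$$

$$\bar\lambda=\omega\,\Pi^\circ_{\ell_*}v,\qquad\zeta=1-\omega U,\qquad f=\omega(v-\bar\lambda U).$$

Since $2\omega v-\omega^2vU=\lambda(1-\zeta^2)$ and $f=(1-\zeta)(\lambda-\bar\lambda)$, we have the identity

$$\lambda=2\omega v-\omega^2vU+\bar\lambda\zeta^2+f\zeta^2+(\lambda-\bar\lambda)\zeta^3.\tag{2.2}$$

We estimate its first four terms.

*Time-dependent resolution.* For $0\le t<t'<1$, let $j(t,t')$ be the largest $j\le J$ such that $t$ and $t'$ lie in one dyadic interval of length $2^{-j}$. For $t<1\le t'$, let $j(t,t')=0$. Put

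$$\widehat U^\sharp(t,x)=\frac1N\sum_iK_{\ell_{j(t,S_i)}}(x,X_i)1_{\{S_i>t\}}.$$

Pairs with close times are thus matched more tightly in the covariate. This is affordable because such pairs are rare.

*The estimator.* In each line below, every occurrence of a hatted factor, and the explicit sum, uses a different subsample. A square means a product of two independent copies. Double integrals are over $[0,1)\times B$.

$$\begin{aligned}
\widehat\Theta^{(1)}&=\frac2N\sum_i\delta_i1_{\{S_i<1\}}\,(w\widehat\omega)(S_i,X_i),\\
\widehat\Theta^{(2)}&=\frac1N\sum_i\delta_i1_{\{S_i<1\}}\,(w\widehat\omega^2\widehat U^\sharp)(S_i,X_i),\\
\widehat\Theta^{(3)}&=\iint w\widehat\omega\,(1-\widehat\omega\widehat U_{\ell_0})^2\,\widehat v^\circ_{\ell_*}(dt,x)\,dx,\\
\widehat\Theta^{(4)}&=\iint w\widehat\omega\,(1-\widehat\omega\widehat U_{\ell_\dagger})^2\left\{\widehat v_{\ell_\dagger}(dt,x)-\widehat\omega\widehat U_{\ell_\dagger}\widehat v^\circ_{\ell_*}(dt,x)\right\}dx.
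\end{aligned}$$

Finally, $\widehat\Theta_k(h,\rho)$ is $\widehat\Theta^{(1)}-\widehat\Theta^{(2)}+\widehat\Theta^{(3)}+\widehat\Theta^{(4)}$, truncated at $\pm(A+M)\int|w|$.

### 2.3. Asymptotic results

Write $n_k=ne^{-Ak}$.

**Proposition 2.1.** *Suppose (C1)-(C3) hold with $D\ge3$. Let $k\lesssim\log n$, $\rho\lesssim n^{-c}$ for some $c>0$, and $h^s\lesssim\rho^{2/3}$. Assume that*

$$n_kh^p\rho^2\gtrsim1\tag{2.3}$$

*and, unless the layer is high, that*

$$n_k^2h^p\ell^pz^2\rho\gtrsim1.\tag{2.4}$$

*Then $\mathbb E|\widehat\Theta_k(h,\rho)-\Theta_k|\lesssim\rho$. For a high layer, neither (C3) nor $D\ge3$ is needed.*

Take $\rho=n^{-1/\kappa_1}$, $h=\rho^{1/s}$ and $k=\lceil\beta^{-1}\log(1/\rho)\rceil$. This layer is high, (2.3) holds, and $\Theta_k=1/\gamma_1(x_0)+O(\rho)$. Projecting $\widehat\Theta_k$ onto $[1/M,A]$ and inverting gives the following.

**Corollary 2.2.** *Under (C1) and (C2) alone, $\gamma_1(x_0)$ can be estimated with mean absolute error $O(n^{-1/\kappa_1})$.*

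We next add up the layers below a threshold. Given an accuracy $r$, put

$$T=\lceil\beta^{-1}\log(1/r)\rceil,\qquad k^*=\theta\beta^{-1}\log(1/r),\qquad\eta=\frac{\min(2A,\beta)}{1+D},$$

$$\rho_k=r\max\{e^{-\eta|k-k^*|},e^{-\eta(T-k)}\},\qquad\widehat\Lambda_h=\sum_{k=0}^{T-1}\widehat\Theta_k(h,\rho_k).$$

**Proposition 2.3.** *Suppose (C1)-(C3) hold with $D\ge3+2\nu$. Let $h^s\lesssim r\lesssim n^{-c}$ for some $c>0$, and assume*

$$nh^pr^{2+\nu}\gtrsim1,\qquad n^2h^pr^{2\kappa_2-p/s}\gtrsim1.\tag{2.5}$$

*Then $\mathbb E|\widehat\Lambda_h-\langle\Lambda_1(T|\cdot)\rangle_h|\lesssim r$.*

## 3. Estimation of conditional extreme quantiles

Corollary 2.2 has no analogue for quantiles.

**Theorem 3.1.** *Let $\alpha_n\to0$ and $\varepsilon_n\to0$ be positive sequences, and let $\widehat q_n$ be any sequence of estimators. There is a model, not depending on $n$, such that*

$$\limsup_{n\to\infty}\mathbb P\left(\left|\log\frac{\widehat q_n}{q(\alpha_n|x_0)}\right|>\varepsilon_n\right)\ge\frac12.$$

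*In this model $X$ is uniform, $\bar F$ and $\bar G$ are jointly continuous, and (C1)-(C2) hold with $A=2$, $\beta=1$, $M=10$. Moreover, for some constants $C_F,C_G$,*

$$\bar F(y|x)=C_F\,y^{-1}e^{-1/y},\qquad\bar G(y|x)=C_G\,y^{-1}e^{-1/y}\qquad(y\ge e).$$

**Remark 1.** These tails do not depend on $x$ and satisfy the usual second-order condition. All the conditions that Ndao *et al.* (2016) place on the model therefore hold. The product $C_FC_G$ is the same in all the models constructed. Hence their conditions cannot yield a limit law for $\widehat q_n/q-1$ with a diverging normalization determined by $n$, $\alpha_n$, deterministic tuning sequences and the tail of $Z$. □

We now define our quantile estimator. If $\kappa_2<\kappa_1$, multiply $a$ and $b$ by the common factor that makes $\kappa_2=\kappa_1$. This factor is less than $1$, so (C3) still holds with a larger $M$, and the order of $r_n$ is unchanged. We may thus assume $\kappa_2\ge\kappa_1$, which is equivalent to

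$$\frac p{a+b}=(1-\theta)D\ \ge\ 1+\frac ps+2(1-\theta)(1+\nu).\tag{3.1}$$

In particular, $D\ge3+2\nu$ and $a+b<s$.

Take $r=r_n$ from (1.1), and put

$$L=\log n,\qquad h=r^{1/s},\qquad h'=(r/L)^{1/s},\qquad T'=\lceil\beta^{-1}\log(L/r)\rceil.$$

We estimate $c_1(x_0)$ and $1/\gamma_1(x_0)$ by

$$\widehat c=\widehat\Lambda_h-T\,\widehat\Theta_{T'}(h,r/L),\qquad
\widehat\mu=\begin{cases}\widehat\Theta_{T'}(h',r/L)&\text{if }\kappa_2>\kappa_1,\\(\widehat\Lambda_{h'}-\widehat c)/T&\text{if }\kappa_2=\kappa_1.\end{cases}$$

After projecting $\widehat\mu$ onto $[1/M,A]$, we set

$$\widehat q_n=\left(e^{-\widehat c}/\alpha_n\right)^{1/\widehat\mu}.\tag{3.2}$$

The risk of an estimator $\widehat q$ is

$$\mathcal R_n(\widehat q)=\sup_{\mathcal P}\,\mathbb E\min\left\{1,\left|\log\frac{\widehat q}{q(\alpha_n|x_0)}\right|\right\}.$$

**Theorem 3.2.** *Let $p\ge1$, $A,\beta>0$, $0<a<s$ and $0\le b\le a$, and let $\mathcal P$ be defined by (C1)-(C3). Suppose that $\alpha_n\le1/n$ and $\log(1/\alpha_n)=O(\log n)$. Then*

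$$\inf_{\widehat q}\mathcal R_n(\widehat q)\ \asymp\ \left(\frac{(\log n)^{\max(p/s,\,2+\nu)}}{n}\right)^{1/\kappa_1}+n^{-1/\kappa_2},$$

*and the estimator (3.2) attains this order.*

**Remark 2.** When $\kappa_2>\kappa_1$, the quantile is harder to estimate than the index by a power of $n$. The perturbations in the lower bound then lie at the level $y\asymp r_n^{-\theta/\beta}$, whereas the threshold is $e^T\asymp r_n^{-1/\beta}$. Below that level, many observations remain at risk. Above it, (C1) limits the size of a perturbation. For $b=0$ the level is bounded, so the lower bound holds even among models that are exactly Pareto beyond $y=e$. □

## 4. Comparison with fixed covariates and moving windows

We consider two alternatives. In the first, the covariates are fixed and well separated, as on a regular grid. In the second, they are random, but the estimator sees only the pooled pairs $\{(Z_i,\delta_i):X_i\in B_n\}$, for a deterministic axis-parallel cube $B_n\subset[0,1]^p$ of any size. This includes the Kaplan-Meier-based Weissman estimator with a uniform kernel on $B_n$ and any threshold chosen from those pairs.

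**Proposition 4.1.** *Under the assumptions of Theorem 3.2, put $\Delta=p/(a+b)$.*

1. *If the covariates are fixed points at mutual distances $\gtrsim n^{-1/p}$, every estimator has risk $\gtrsim n^{-1/\Delta}$.*
2. *With random covariates, every pooling estimator as above has risk $\gtrsim n^{-1/(2+\nu+\Delta)}$.*

Since $\theta\le1/2$, we have $\kappa_2\le(\kappa_1+\Delta)/2$. Random covariates are therefore polynomially better than a grid whenever $\Delta>\kappa_1$. Pooling is polynomially suboptimal whenever $a+b<s$.

For example, take $p=8$, $s=4$, $\nu=1$ and Lipschitz remainders ($a=1$, $b=0$). The index can be estimated at the rate $n^{-1/5}$, and the minimax rate for the quantile is $n^{-2/11}$. The quantile risk is at least of order $n^{-1/8}$ on a grid, and $n^{-1/11}$ with pooling.

## 5. Conclusion and perspectives

When censoring depends on a covariate, smooth Pareto parameters suffice to estimate the extreme-value index at a polynomial rate, but guarantee no rate for extreme quantiles. Theorem 3.2 gives the exact effect of the remaining regularity under (C1)-(C3).

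Our estimator uses the constants defining $\mathcal P$, and we have not studied its finite-sample behaviour. Adaptation and confidence intervals remain open. We do not claim that the bounds in Proposition 4.1 are sharp. We have also assumed a smooth covariate density, and results on related problems (Aronow and Lopatto, 2026; Hou and Li, 2026) suggest that a rough one may change the rate.

## 6. Appendix: proofs

### 6.1. Preliminary results

The first two lemmas use the assumptions of Proposition 2.1. Put

$$\epsilon=\max(e^{-\beta k},\rho^{1/2}),\qquad\phi_a(l)=\min(l^a,\epsilon)\le\phi_b(l)=\min(l^b,\epsilon).$$

For a high layer, take $\phi_a=\phi_b=\epsilon$ instead. Condition (C3) is then never used.

**Lemma 6.1.** *Outside an event of probability $O(\rho^2)$ determined by $N$, we have $N\gtrsim n_k$, and on $[0,1]\times B$ we have $M_0^{-1}\le U\le M_0$ and $0\le v\le u\lesssim1$. Moreover, on each dyadic cube of side $l$ in $B$, uniformly in $t\in[0,1]$:*

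1. *$U$, $1/U$ and $\Lambda:=\int_0^t\lambda$ are within $O(\phi_a(l))$ of polynomials in $x$ of degree at most $m$;*
2. *$u$ and $v$ are within $O(\phi_b(l))$ of such polynomials.*

**Proof.** The $c_i$ and $R_i$ are bounded, and $kh^{\min(s,1)}\to0$. Hence $\bar H(e^{k+t}|x)\asymp\bar H(e^k|x_0)\gtrsim e^{-Ak}$ on $[0,1]\times B$. The Poisson count $Nh^p$ has mean $\gtrsim n_kh^p\gtrsim\rho^{-2}$. By Chebyshev's inequality, it is within a factor $2$ of its mean with probability $1-O(\rho^2)$. The first assertions follow.

Write $U=\Sigma\,e^{-R_1-R_2}$. By (C2), $\Sigma$ and $1/\Sigma$ are bounded on $B$, with Hölder norms of order $s$ that are $O((\log n)^{s+1})$. Their Taylor errors on a cube of side $l$ are $O((\log n)^{s+1}l^s)$. This is $O(\phi_a(l))$, because $s>a$, $l^s\lesssim\rho^{2/3}$ and $\rho\lesssim n^{-c}$. The same bound holds for $1/\gamma_i$.

The functions $R_i$ and $e^{\pm(R_1+R_2)}$ are within $O(\epsilon)$ of constants by (C1), and within $O(l^a)$ of Taylor polynomials by (C3). Likewise, $\partial_tR_i$ is within $O(\phi_b(l))$ of a polynomial. All these polynomials have degree at most $\lceil s\rceil$. Each function in the statement is a sum of products of at most three of these bounded factors. □

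From now on, we condition on a value of $N$ for which Lemma 6.1 holds. Put

$$y_*=\phi_a(\ell^{1/2}),\qquad z_*=\phi_b(\ell^{1/2}),\qquad y_\dagger=\phi_a(\ell_\dagger),\qquad z_\dagger=\phi_b(\ell_\dagger).$$

Since $\ell^a\ge\rho$, we have $y_*\ge\rho^{1/2}$. Also, (2.3) and (2.4) give

$$N\ell_*^p\gtrsim\rho^{-1/2}.\tag{6.1}$$

**Lemma 6.2.** *The estimator $\widehat\omega$ is uniformly bounded, with pointwise variance $O(1/(N\ell_*^p))$. Furthermore, $|\zeta|\lesssim y_*$ and $|\lambda-\bar\lambda|+|f|\lesssim z_*$. For every interval $I\subset[0,1]$, on each dyadic cube of side $l\le\ell_*$ in $B$, the function $\int_I\omega^2v\,dt$ is within $O(\phi_a(l))$ of a polynomial of degree at most $4m$.*

**Proof.** We have $\operatorname{var}\widehat U^\circ_{\ell_*}\lesssim1/(N\ell_*^p)$, and $\varphi$ is bounded and Lipschitz. Minkowski's inequality gives the first assertion. A second-order Taylor expansion, (6.1) and Lemma 6.1 yield

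$$\mathbb E\varphi(\widehat U^\circ_{\ell_*})=\varphi(\Pi^\circ_{\ell_*}U)+O(\rho^{1/2})=1/U+O(y_*).$$

Applying $\Pi^\circ_{\ell_*}$, and Lemma 6.1 for $1/U$, gives $\omega=1/U+O(y_*)$. Since $\Pi^\circ_{\ell_*}v=v+O(z_*)$, the bounds on $\zeta$, $\lambda-\bar\lambda$ and $f$ follow.

As $u$ is bounded, $\mathbb E|\widehat U^\circ_{\ell_*}(t,x)-\widehat U^\circ_{\ell_*}(t',x)|\lesssim|t-t'|$. Thus $\omega$ is uniformly Lipschitz in $t$, and so is $\Pi_l^\circ U$. Therefore

$$\int_I\omega^2v\,dt=\int_I\omega^2(\Pi_l^\circ U)\,d\Lambda+O(\phi_a(l))=\int_I\omega^2(\Pi_l^\circ U)\,d(\Pi_l^\circ\Lambda)+O(\phi_a(l)).$$

The second equality follows by integrating by parts against $\Lambda-\Pi_l^\circ\Lambda$. The last integral is the required polynomial. □

The next construction is used for the lower bounds. Let $P_0$ be the model with $g=1$ and $\lambda_1=\lambda_2=A/2$. Consider disjoint intervals $I=[t_I,t_I+\tau_I)$, with $\tau_I\le1$, and functions $W_I(x)$. On $I$, put $W=W_I(x)\sin(2\pi(t-t_I)/\tau_I)$ and define

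$$\lambda_1=\frac A2+W-\tau_IW^2,\qquad\lambda_1+\lambda_2=A-\partial_t\log(1+\tau_IW).\tag{6.2}$$

Elsewhere, keep the hazards of $P_0$.

**Lemma 6.3.** *If $\sup_I\|W_I\|_0$ is small enough, these hazards are positive, and*

$$\int_I(\lambda_2-A/2)\,dt=-\int_I(\lambda_1-A/2)\,dt=\tau_I^2W_I(x)^2/2.$$

*The likelihood ratio of one observation with respect to $P_0$ is $1+\Xi$, where $\Xi=0$ if $\log Z$ lies in none of the intervals. For $\log Z\in I$ and fixed $(Z,\delta)$, $\Xi$ is an odd function of $W_I(X)$, and $|\Xi|\lesssim|W_I(X)|$.*

**Proof.** We have $|\tau_I\partial_tW|\le2\pi|W_I|$, which gives positivity. The function $W$ has integral zero over $I$ and vanishes at its endpoints. This gives the displayed integrals. It also gives $\bar H(e^t|x)=e^{-At}(1+\tau_IW)$ on $I$, and $\bar H(e^t|x)=e^{-At}$ off the intervals. On $I$, the density of $\log Z$ and its uncensored part are

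$$e^{-At}\left(A+A\tau_IW-\tau_I\partial_tW\right)\quad\text{and}\quad e^{-At}\left(\tfrac A2+W+\tfrac A2\tau_IW-\tau_I^2W^3\right).$$

Both perturbations are odd in $W_I$. □

A random sign in $W_I$ therefore hides the perturbation from a single observation, without changing its effect on the tail of $Y$.

### 6.2. Proofs of the upper bounds

**Proof of Proposition 2.1.** The estimator and its target are bounded, so the exceptional events contribute $O(\rho)$. It suffices to bound the bias and the variance before truncation.

*Step 1: bias.* The statistic $\widehat\Theta^{(1)}$ is unbiased for $2\iint w\omega v$.

For $\widehat\Theta^{(2)}$, put $\tilde v=w\omega^2v$ and $Q_j=\mathrm{Id}-\Pi_{\ell_j}$. Let $I^-,I^+$ be the left and right halves of a dyadic interval $I\subset[0,1)$. Split the set $\{t<t'\}$ according to $j(t,t')$. Since $Q_j$ is an orthogonal projection,

$$\begin{aligned}
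\iint\tilde vU-\mathbb E\widehat\Theta^{(2)}={}&\int_BQ_0\Big(\int_0^1\tilde v\,dt\Big)\,Q_0U(1,\cdot)\\
&+\sum_{j<J}\sum_{|I|=2^{-j}}\int_BQ_j\Big(\int_{I^-}\tilde v\,dt\Big)\,Q_j\Big(\int_{I^+}u\,dt\Big)\\
&+\sum_{|I|=2^{-J}}\iint_{t<t',\ t,t'\in I}\Big(\int_BQ_J\tilde v(t,\cdot)\,Q_Ju(t',\cdot)\Big)dt\,dt'.
\end{aligned}$$

The integral $\int_{I^+}u\,dt$ is a difference of two values of $U$. By Lemmas 6.1 and 6.2, the right side is bounded by a constant times

$$\sum_{j=0}^J2^j\phi_a(\ell_j)^2+2^{-J}\phi_b(\ell)^2.\tag{6.3}$$

In a high layer, $J=0$ and (6.3) equals $2\rho$. Otherwise, $\phi_b(\ell)\le z$, $\ell^a=\rho/z$ and $2^J\asymp z^2/\rho$. Since $5/(2D)<1$, (6.3) is at most

$$\ell^{2a}\sum_{j\le J}2^j2^{5(J-j)/(2D)}+2^{-J}z^2\lesssim2^J\ell^{2a}+\rho\lesssim\rho.$$

Next, $\mathbb E\widehat\Theta^{(3)}=\iint w\bar\lambda(\zeta+\omega Q_0U)^2$. On cubes of side $\ell_0$, $\zeta$ is within $O(\phi_a(\ell_0))$ of a polynomial of degree $2m$, and $w\bar\lambda\omega$ is a polynomial of degree $4m$. By orthogonality, this mean differs from $\iint w\bar\lambda\zeta^2$ by $O(\phi_a(\ell_0)^2)$. This is $O(\rho)$, being a term of (6.3).

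For $\widehat\Theta^{(4)}$, let $Q=\mathrm{Id}-\Pi_{\ell_\dagger}$, $\zeta'=\omega QU$ and $f'=\omega(Qv-\bar\lambda QU)$. Then

$$\mathbb E\widehat\Theta^{(4)}=\iint w(f-f')(\zeta+\zeta')^2,\qquad|\zeta'|\lesssim y_\dagger,\quad|f'|\lesssim z_\dagger.$$

On cubes of side $\ell_\dagger$, $\zeta^2$ is within $O(y_*y_\dagger)$ of a polynomial of degree $4m$, and $f\zeta$ is within $O(z_\dagger y_*+z_*y_\dagger)$ of one of degree $6m$. In the terms with exactly one primed factor, these polynomials contribute zero, since $QU$ and $Qv$ are orthogonal to polynomials of degree $8m$. The terms with several primed factors are bounded directly. Including the last term of (2.2), the remaining bias is at most a constant times

$$y_*y_\dagger z_\dagger+z_*y_\dagger^2+z_*y_*^3.$$

In a high layer, each product is at most $\epsilon^2=\rho$. In a middle layer, each is at most $z\ell^a=\rho$. In a low layer, $\rho=\ell^{a+b}$, and the three products are at most

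$$\ell^{a+b},\qquad\ell^{b/2+a(1+\theta)},\qquad\ell^{(b+3a)/2}.$$

These are at most $\rho$, because $a\theta\ge b/2$ and $a\ge b$. The total bias is thus $O(\rho)$.

*Step 2: variance.* We treat each $\widehat\Theta^{(i)}$ separately and condition on its copies of $\widehat\omega$.

The conditional mean is the integral of $w$ times a polynomial in these copies, with bounded deterministic coefficients. Distinct cubes of side $\ell_*$ contribute independently. By Lemma 6.2 and Minkowski's inequality, each contribution has standard deviation $O((\ell_*/h)^p(N\ell_*^p)^{-1/2})$. There are $(h/\ell_*)^p$ cubes, so the variance of the conditional mean is $O(1/(Nh^p))=O(\rho^2)$.

For the conditional variance, consider $d$ independent Poisson samples of intensity $N\pi$. Let $V=N^{-d}\sum\mathsf k(O_1,\dots,O_d)$, where the sum takes one point from each sample. The second moment formula for a Poisson process, applied in each variable, gives

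$$\operatorname{var}V=\sum_{\emptyset\ne E\subset\{1,\dots,d\}}N^{-|E|}\int\mathsf k_E^2\,d\pi^{\otimes E},\tag{6.4}$$

where $\mathsf k_E$ is $\mathsf k$ with the variables outside $E$ integrated against $\pi$. In our case, $\pi$ has a bounded marginal density in $x$, and a bounded density in $(t,x)$ for $t<1$.

For $\widehat\Theta^{(1)}$, (6.4) gives $O(1/(Nh^p))$.

The kernel of $\widehat\Theta^{(2)}$ is $O(h^{-p}\ell_j^{-p})$, with $j=j(t,t')$, and vanishes unless the two covariates share a cube of side $\ell_j$. Its one-variable integrals are $O(h^{-p})$. The pairs $t<t'<1$ with $j(t,t')=j$ have area at most $2^{-j}$. Hence

$$\int\mathsf k^2\,d\pi^{\otimes2}\lesssim h^{-p}\sum_{j\le J}2^{-j}\ell_j^{-p}\lesssim h^{-p}\left(2^{-J}\ell^{-p}+\ell_*^{-p}\right)\lesssim N^2\rho^2.\tag{6.5}$$

The second inequality uses $5/4>1$. The third uses (2.3), (2.4) and (6.1), and only (2.3) in a high layer. The conditional variance is thus $O(\rho^2)$.

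Expand $\widehat\Theta^{(3)}$ and $\widehat\Theta^{(4)}$ into monomials. A monomial whose factors have bandwidths $l_1,\dots,l_d$ has a kernel bounded by a constant times

$$h^{-p}\int_B\prod_il_i^{-p}\,1\{x\text{ and }X_i\text{ share a dyadic cube of side }l_i\}\,dx.$$

If $i_0$ has the smallest bandwidth in $E$, the corresponding term of (6.4) is therefore at most a constant times

$$\frac1{Nh^p}\prod_{i\in E\setminus\{i_0\}}\frac1{Nl_i^p}.$$

By (6.1), the two conditional variances are at most of order

$$\rho^2+\frac1{N^2h^p\ell_0^p}\qquad\text{and}\qquad\rho^2+\frac1{N^3h^p\ell_\dagger^{2p}}.$$

The first is $O(\rho^2)$ by (6.5). The second is $O(\rho^2)$ by (6.1) if $\ell_\dagger=\ell_*$. Otherwise the layer is low. In that case, (2.4) and $N\gtrsim\rho^{-2}$ give

$$N^3h^p\ell_\dagger^{2p}\rho^2\gtrsim(N^2h^p\ell^p)^{1+\theta}N^{1-2\theta}\rho^2\gtrsim\rho^{-1+\theta-2\theta^2}\ge1.$$

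This completes the proof. □

**Proof of Proposition 2.3.** We have $\sum_k\rho_k\lesssim r$ and $\sum_{k<T}\Theta_k=\langle\Lambda_1(T|\cdot)\rangle_h$. It suffices to check the assumptions of Proposition 2.1 uniformly in $k$.

By (2.5), $T\lesssim\log n$. Since $\eta\le\beta/4$, we have $r^{5/4}\lesssim\rho_k\le r$, so $h^s\lesssim\rho_k^{2/3}$. Since $2\eta\le A$,

$$n_kh^p\rho_k^2\gtrsim nh^pr^{2+\nu}e^{(A-2\eta)(T-k)}\gtrsim1.$$

If layer $k$ is not high, then $z=\min(\rho_k^\theta,e^{-\beta k})\le r^\theta e^{-\beta(k-k^*)_+}$. The left side of (2.4) equals $n_k^2h^p\rho_k^{1+D}z^{2-D}$, which is at least

$$n^2h^pr^{2\kappa_2-p/s}\exp\left\{-2A(k-k^*)+\beta(D-2)(k-k^*)_+-\eta(1+D)|k-k^*|\right\}.$$

The expression in braces is nonnegative, because $\beta(D-2)-2A\ge\beta$ and $\eta(1+D)=\min(2A,\beta)$. Thus (2.4) follows from (2.5). □

**Proof of the upper bound in Theorem 3.2.** By (1.1),

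$$nr^{\kappa_1}\ge L^{\max(p/s,\,2+\nu)},\qquad nr^{\kappa_2}\ge1,\qquad T\asymp L.$$

Layer $T'$ is high for the accuracy $r/L$, and $nh^p(r/L)^{2+\nu}\gtrsim1$. By Proposition 2.1 and (C1), $\widehat\Theta_{T'}(h,r/L)$ estimates $\langle1/\gamma_1\rangle_h$ with mean error $O(r/L)$. Proposition 2.3 applies to $\widehat\Lambda_h$, and (C1) and (2.1) give

$$\langle\Lambda_1(T|\cdot)\rangle_h=T\langle1/\gamma_1\rangle_h+c_1(x_0)+O(r).$$

Hence $\mathbb E|\widehat c-c_1(x_0)|\lesssim r$.

If $\kappa_2>\kappa_1$, then $n(r/L)^{\kappa_1}\to\infty$, so Proposition 2.1 also applies to $\widehat\Theta_{T'}(h',r/L)$. If $\kappa_2=\kappa_1$, then (2.5) also holds for $h'$, and

$$\langle\Lambda_1(T|\cdot)\rangle_{h'}=T/\gamma_1(x_0)+c_1(x_0)+O(r).$$

In both cases, $\mathbb E|\widehat\mu-1/\gamma_1(x_0)|\lesssim r/L$.

Finally, $q:=q(\alpha_n|x_0)\gtrsim n^{1/A}$, so $|R_1(\log q|x_0)|\lesssim n^{-1/\nu}\le r$. Therefore

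$$\log q=\gamma_1(x_0)\{\log(1/\alpha_n)-c_1(x_0)\}+O(r).$$

Comparing with (3.2), and using $\log(1/\alpha_n)\lesssim L$, gives the result. □

### 6.3. Proofs of the lower bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that the log-quantiles in two sets of models differ by at least $d\le1$, and that mixtures over these sets give sample laws at total variation distance at most $1/2$. Then every estimator has risk $\gtrsim d$. The distance condition holds if the Kullback-Leibler or the $\chi^2$ divergence is at most $1/2$.

Below, $c_0>0$ is a sufficiently small constant. The function $\chi$ is smooth and supported in $[-1,1]^p$, with $0\le\chi\le1=\chi(0)$, and $\chi_h(x)=\chi((x-x_0)/h)$. The function $\psi$ is smooth and supported in $(-1,1)^p$, with $\sum_{j\in\mathbb Z^p}\psi(x-j)^2=1$. Under $P_0$, the log-quantile is $t_0=(2/A)\log(1/\alpha_n)$. In Theorem 3.2, $t_0\ge2L/A$.

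**Proof of the lower bound in Theorem 3.2.**

*Step 1: the first term.* Let $r$ be the first term of (1.1), and define $T,T'$ from $r$ as before. For large $n$, both $T+1$ and $T'$ are at most $L/A$. Modify $P_0$ by taking

$$\Lambda_1(t|x)=At/2-c_0\chi_h(x)\vartheta(t),$$

with one of the following choices:

$$\begin{aligned}
\text{(i)}\quad&\vartheta(t)=(r/L)(t-T')_+,&&h=r^{1/s};\\
\text{(ii)}\quad&\vartheta(t)=(r/L)\,t\min\{1,(t-T)_+\},&&h=(r/L)^{1/s}.
\end{aligned}$$

In both cases, $1/\gamma_1=A/2-c_0\chi_hr/L$. The function $c_1$ equals $c_0\chi_hrT'/L$ in case (i) and $0$ in case (ii). So (C2) holds.

In case (i), $\partial_tR_1$ is $O(c_0r/L)$ and vanishes after $T'$. In case (ii), it is $O(c_0r)$ and vanishes after $T+1$. So (C1) holds. The norms in (C3) are $O(rh^{-a})=o(1)$, since $a<s$.

The perturbed hazard is at most $A/2$ and $\vartheta(t_0)\gtrsim r$, so the log-quantile moves by $\gtrsim c_0r$. The Kullback-Leibler divergence between the sample laws is

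$$n\iint e^{-At}\left\{\tfrac A2\log\tfrac{A}{2\lambda_1}-\tfrac A2+\lambda_1\right\}dt\,dx\lesssim c_0^2nh^p\int_0^\infty e^{-At}\vartheta'(t)^2dt.$$

This is $O(c_0^2nr^{\kappa_1}L^{-2-\nu})$ in case (i) and $O(c_0^2nr^{\kappa_1}L^{-p/s})$ in case (ii). One of the two is $O(c_0^2)$. The risk is therefore $\gtrsim r$.

*Step 2: the second term.* We may assume $\kappa_2>\kappa_1$, since otherwise the first term dominates. Put

$$r=n^{-1/\kappa_2},\qquad h=r^{1/s},\qquad\ell=r^{1/(a+b)},\qquad z=\ell^b,\qquad k=\beta^{-1}\log(1/z).$$

By (3.1), $\ell\le h$. Divide $[k,k+1)$ into intervals $I$ of common length $\tau\asymp\ell^{a-b}$, where $1/\tau$ is a multiple of $2^p$. Assign to each $I$ a residue class $\mathcal Z_I$ of $\mathbb Z^p$ modulo $2$, using all classes equally often. For signs $\xi_{I,j}=\pm1$, apply (6.2) with

$$W_I(x)=c_0z\,\chi_h(x)\sum_{j\in\mathcal Z_I}\xi_{I,j}\,\psi(x/\ell-j).\tag{6.6}$$

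For fixed $I$, the summands have disjoint supports. By Lemma 6.3, whatever the signs, $\gamma_1=\gamma_2=2/A$ and

$$c_2(x)=-c_1(x)=\sum_I\tau^2W_I(x)^2/2=2^{-p-1}c_0^2z^2\tau\,\chi_h(x)^2.\tag{6.7}$$

Since $z^2\tau\asymp r=h^s$, (C2) holds. The derivatives $\partial_tR_i$ are $O(c_0z)$ and vanish outside $[k,k+1]$, so (C1) holds.

To check (C3), note that the $x$-derivatives of order $i$ of $W$ and $\tau\partial_tW$ are $O(c_0z\ell^{-i})$. Thus $\|\partial_tR_1\|_b+\|\partial_tR_2\|_b\lesssim c_0z\ell^{-b}=c_0$. Also,

$$R_1(t|\cdot)=-\int_t^\infty(W-\tau W^2),\qquad R_1+R_2=-\log(1+\tau W),$$

with $W=0$ outside $[k,k+1)$. As $W$ integrates to zero on each full interval, $\|R_i\|_a\lesssim c_0\tau z\ell^{-a}\lesssim c_0$. All these models therefore belong to $\mathcal P$.

Since $Ak=\nu\theta L/\kappa_2\le L$, the log-quantile lies beyond $k+1$. By (6.7), it differs from $t_0$ by an amount $\asymp c_0^2r$.

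Now choose the signs independently and uniformly. By Lemma 6.3, the likelihood ratio of one observation is $1+\sum\xi_{I,j}\Xi_{I,j}$, where the $\Xi_{I,j}$ have disjoint supports. They have mean zero under $P_0$, since every choice of signs gives a probability law. There are $O((h/\ell)^p/\tau)$ nonzero terms, and

$$\sigma_{I,j}^2:=\mathbb E_0\,\Xi_{I,j}^2\lesssim c_0^2z^2e^{-Ak}\ell^p\tau=c_0^2z^{2+\nu}\ell^p\tau.$$

Let $\xi'$ be an independent copy of $\xi$. One plus the $\chi^2$ divergence of the mixture from $P_0^n$ equals

$$\mathbb E\Big(1+\sum\xi_{I,j}\xi'_{I,j}\sigma_{I,j}^2\Big)^n\le\prod\cosh(n\sigma_{I,j}^2)\le\exp\Big(\frac{n^2}2\sum\sigma_{I,j}^4\Big).$$

Here

$$n^2\sum\sigma_{I,j}^4\lesssim c_0^4n^2h^p\ell^pz^{4+2\nu}\tau\asymp c_0^4n^2r^{2\kappa_2}=c_0^4.$$

Le Cam's method gives a risk $\gtrsim n^{-1/\kappa_2}$. □

**Proof of Theorem 3.1.** Take $A=2$. For each $k\ge1$, divide $[2^{-k},2^{-k+1})$ into $2^p$ intervals of length $\tau_k=2^{-k-p}$, one for each residue class modulo $2$. On these intervals, apply (6.2) with

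$$W_I(x)=c_0\,o_k\sum_{j\in\mathcal Z_I}\xi_{I,j}\,\psi(x/l_k-j),\qquad o_k\in\{0,1\},$$

where $l_k$ is chosen below. For $t\ge1$, take $\lambda_1=\lambda_2=1-e^{-t}$.

The hazards are bounded and continuous in $x$, so $\bar F$ and $\bar G$ are jointly continuous. With $d_k=c_0^2\tau_k^2/2$, Lemma 6.3 gives

$$\Lambda_1(1|x)=1-\sum_ko_kd_k,\qquad\Lambda_2(1|x)=1+\sum_ko_kd_k.$$

Every such model therefore has the stated tails and satisfies (C1)-(C2). For $\alpha_n<1/e$, switching $o_k$ changes the log-quantile by at least $d_k$, and the signs do not affect it.

Choose an increasing sequence $n(k)$ with $\varepsilon_{n(k)}<d_k/2$ and $\alpha_{n(k)}<1/e$. Then choose $l_k$ so small that, with probability at least $1-1/k$, no two of $X_1,\dots,X_{n(k)}$ are within supremum distance $2l_k$. On this event, each sign of stage $k$ affects at most one observation. By Lemma 6.3, averaging the likelihood over these signs gives the same result for $o_k=0$ and $o_k=1$, whatever the other stages.

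Put independent uniform priors on all the $o_k$ and all the signs. The prior average of the probability that the error at sample size $n(k)$ exceeds $\varepsilon_{n(k)}$ is then at least $(1-1/k)/2$. By the reverse Fatou lemma, the prior average of the upper limit of these probabilities is at least $1/2$. Some model therefore has upper limit at least $1/2$. □

**Proof of Proposition 4.1.**

1. Use (6.6) on $[0,1)$, with $\chi_h$ replaced by $1$, $z=\ell^b$ and $\tau\asymp\ell^{a-b}$. Take $\ell\asymp n^{-1/p}$ smaller than half the minimal supremum distance between design points. As in Step 2 above, the models belong to $\mathcal P$ and the log-quantile moves by $\asymp\ell^{a+b}$. Each sign affects at most one observation, so the mixture equals the unperturbed sample law. The risk is $\gtrsim n^{-1/\Delta}$.

2. Let $h$ be the side of $B_n$, and put $r=n^{-1/(2+\nu+\Delta)}$.

   If $h^{a+b}\le r$, use alternative (i) of Step 1 with $\chi_h$ replaced by $1$. The log-quantile moves by $\gtrsim r$, and the Kullback-Leibler divergence for the pooled data is $O(nh^p(r/L)^{2+\nu})=o(1)$.

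   If $h^{a+b}>r$, divide $[0,1)$ into an even number of intervals of length $\tau\asymp h^{a-b}$. Let $W_I$ be alternately $c_0h^b\cos(2\pi x_1/h)$ and $c_0h^b\sin(2\pi x_1/h)$, where $x_1$ is the first coordinate. Then $\sum_IW_I^2$ is constant. As in Step 2, the model belongs to $\mathcal P$, and the log-quantile moves by $\asymp h^{a+b}$. An odd function of $W_I(x)$ integrates to zero over $B_n$, so the pooled data have the same law as under $P_0$.

   In both cases, the risk is $\gtrsim r$. □

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Beran, R., 1981. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

Bladt, M., Henningsen, T., 2026. Censored heteroscedastic extremes. arXiv:2608.09736.

Bladt, M., Øhlenschlæger, C., 2024. Heterogeneous extremes in the presence of random covariates and censoring. arXiv:2406.06113.

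Daouia, A., Gardes, L., Girard, S., Lekina, A., 2011. Kernel estimators of extreme level curves. Test 20, 311-333.

Einmahl, J.H.J., Fils-Villetard, A., Guillou, A., 2008. Statistics of extremes under random censoring. Bernoulli 14, 207-227.

Escobar-Bach, M., Van Keilegom, I., 2019. Nonparametric estimation of conditional cure models for heavy-tailed distributions and under insufficient follow-up. arXiv:1909.08436.

Goegebeur, Y., Guillou, A., Qin, J., 2019. Bias-corrected estimation for conditional Pareto-type distributions with random right censoring. Extremes 22, 459-498.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Annals of Statistics 12, 1079-1084.

Hou, Y., Li, Z., 2026. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. Annals of Statistics 52, 793-816.

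Ndao, P., Diop, A., Dupuy, J.-F., 2014. Nonparametric estimation of the conditional tail index and extreme quantiles under random censoring. Computational Statistics & Data Analysis 79, 63-79.

Ndao, P., Diop, A., Dupuy, J.-F., 2016. Nonparametric estimation of the conditional extreme-value index with random covariates and censoring. Journal of Statistical Planning and Inference 168, 20-37.

Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335-421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electronic Journal of Statistics 3, 1305-1321.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Annals of Statistics 48, 3589-3618.

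Stupfler, G., 2016. Estimating the conditional extreme-value index under random right-censoring. Journal of Multivariate Analysis 144, 1-24.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. Journal of the American Statistical Association 73, 812-815.

Ying, A., 2023. Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
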